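# WHAT THE LAST VERONESE FEATURES BUY: SHARP THRESHOLDS FOR PROJECTIVE SOFT-ARGMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Veronese soft-argmax reads a point of $\mathbb{RP}^{m-1}$ from a heatmap by averaging $D=m(m+1)/2-1$ independent features. A squared loss below $1/2$ certifies an error below $45^\circ$. We ask what can be certified with fewer features, allowing any decoder and any nonlinear features that obey the Veronese Lipschitz bound. For every $m\ge3$, the threshold $1/2$ requires $D$ features, and we determine the optimal threshold with $D-1$, $D-2$ and $D-3$. On the projective plane, it is $1/8$ with four features and zero with three. For even $m$, the first lost feature lowers it to $1/2-1/m$. It keeps this value for exactly $\rho(m/2)+1$ lost features, where $\rho$ is the Radon–Hurwitz function. The same proofs give the exact least Euclidean distortion of chordal projective space in these dimensions. Accuracy on concentrated heatmaps is cheaper. The published error bound requires five features on the plane, but only $\Theta(m)$ in general.

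## 1 INTRODUCTION

A decoder cannot tell apart two heatmaps whose averaged features agree, so the number of features limits what a soft-argmax can guarantee. El-Zein et al. (2026) show that readouts averaging a signed offset fail on undirected lines. Their replacement, Veronese soft-argmax (VSmax), averages the projectors $xx^\top$ and returns a leading eigenvector. They bound its error on concentrated heatmaps and prove uniqueness when its loss is below $1/2$. Their feature count grows quadratically with the dimension. We study how far it can be reduced.

Earlier lower bounds do not reach this range. Non-embedding theorems, applied to rotations by Zhou et al. (2019), cannot demand more than $2m-2$ features. The distortion bounds of Iwen et al. (2021) pass through Gaussian width and give at most order $m$ for projective space. Larsen & Nelson (2017) treat specially constructed finite sets, up to constant factors. Closer in method are Adams et al. (2021) and Dibble (2025), who combine Borsuk–Ulam arguments with convex hulls on spheres. Our constants are those of Schütte's (1963) theorem on $k$ points in $\mathbb R^{k-2}$. Our dimensions come from linear spaces of symmetric matrices (Adams et al., 1965; Falikman et al., 2002).

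We connect these subjects by extending any continuous feature map to an odd map on symmetric matrices. Topology forces this map to vanish at a matrix of bounded rank, and that rank limits what the loss can certify. Our contributions are:

- **Exact thresholds.** Under the Veronese Lipschitz bound, we find the cost of the first three lost features in every dimension, the length of the first plateau, and an infinite family of lower plateaus (Theorem 1).
- **A Radon theorem for orthogonal frames.** Fewer than $D$ continuous features always make some orthogonal frame affinely dependent. The first drop therefore persists when the Lipschitz bound is relaxed to continuity and a diameter bound (Theorem 2).
- **The cost of concentration alone.** The concentration guarantee of VSmax needs five features on the plane, even if they may be discontinuous. In general it needs $\Theta(m)$, with no loss in its constants (Theorem 3).

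## 2 PROBLEM FORMULATION AND GEOMETRIC BACKGROUND

### 2.1 Readouts with $N$ features

Fix $m\ge3$. We represent points of $\mathbb{RP}^{m-1}$ by unit vectors and write
$$Q(x)=xx^\top,\qquad d(x,y)=\sqrt{1-(x^\top y)^2}.$$
The nonzero eigenvalues of $Q(x)-Q(y)$ are $\pm d(x,y)$, so $\|Q(x)-Q(y)\|_F^2=2d(x,y)^2$. Let $\mathrm{Sym}$ be the real symmetric $m\times m$ matrices and $\mathrm{Sym}_0$ the traceless ones. Since $\operatorname{tr}Q(x)=1$, VSmax has $D=\dim\mathrm{Sym}_0$ independent features. On the plane, its six monomials count as five.

A heatmap $P=\sum_i p_i\delta_{x_i}$ is any finitely supported probability distribution. No grid is fixed. A *readout with $N$ features* is a pair of maps
$$\Phi:\mathbb{RP}^{m-1}\to\mathbb R^N,\qquad \Delta:\mathbb R^N\to\mathbb{RP}^{m-1}.$$
It forms $\Phi(P)=\sum_i p_i\Phi(x_i)$ and predicts $\hat x=\Delta(\Phi(P))$. The decoder $\Delta$ is arbitrary throughout. For a target $x^\star$, the loss, dispersion and error angle are
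$$\mathcal L=\|\Phi(P)-\Phi(x^\star)\|^2,\qquad \bar d=\sum_i p_i\,d(x_i,x^\star),\qquad \alpha=\arccos|\hat x^\top x^\star|.$$
The concentration guarantee of El-Zein et al. (2026, Theorem 1(ii)) is
$$\bar d<\tfrac12\quad\Longrightarrow\quad\sin\alpha\le\frac{\bar d}{1-\bar d}.\tag{1}$$

### 2.2 What a loss can certify

Losses can be compared only at a fixed scale. We fix it by relaxing the Veronese isometry to an inequality.

**Definition 1 (Admissibility).** A readout is *admissible* if $\|\Phi(x)-\Phi(y)\|^2\le2d(x,y)^2$ for all $x,y$.

By the triangle inequality, this is equivalent to $\mathcal L\le2\bar d^{\,2}$ for all heatmaps and targets.

Uniqueness of an eigenvector has no meaning for a general decoder. We ask instead that the prediction be closer to the target than to every point orthogonal to the target.

**Definition 2 (Threshold).** The *threshold* of a readout is the largest $\tau\ge0$ such that $\mathcal L<\tau$ implies $\alpha<\pi/4$ for all heatmaps and targets. For $0\le r\le D$, let $\tau(m,r)$ be the supremum of the thresholds of admissible readouts with $D-r$ features.

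**Proposition 1 (Separation controls the threshold).** *Let $\operatorname{sep}\Phi=\inf_{x\perp y}\|\Phi(x)-\Phi(y)\|^2$.*

*(i) Every readout with features $\Phi$ has threshold at most $\frac14\operatorname{sep}\Phi$.*

*(ii) If $\gamma>0$ and $\|\Phi(x)-\Phi(y)\|^2\ge4\gamma\,d(x,y)^2$ for all $x,y$, some decoder gives $\alpha<\pi/4$ and $\sin^22\alpha\le\mathcal L/\gamma$ whenever $\mathcal L<\gamma$.*

The proof is in Appendix A.1. It shows that VSmax has threshold $1/2$, which no admissible readout of any size exceeds.

## 3 REDUCED VERONESE READOUTS

### 3.1 Removing a subspace

For $k\ge2$, define the strictly increasing sequence
$$\gamma_k=\frac12-\frac14\left(\frac1{\lfloor k/2\rfloor}+\frac1{\lceil k/2\rceil}\right)=\begin{cases}\frac12-\frac1k,&k\text{ even},\\[3pt]\frac12-\frac{k}{k^2-1},&k\text{ odd}.\end{cases}\tag{2}$$
Write $\operatorname{spr}H=\lambda_{\max}(H)-\lambda_{\min}(H)$. Call a subspace $\mathcal K\subset\mathrm{Sym}_0$ *$k$-flat* if
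$$(\operatorname{spr}H)^2\le(2-4\gamma_k)\|H\|_F^2\qquad\text{for all }H\in\mathcal K.$$
Let $\Phi_{\mathcal K}(x)$ be the orthogonal projection of $Q(x)$ onto $\mathrm{Sym}_0\cap\mathcal K^\perp$. It has $D-\dim\mathcal K$ features.

**Proposition 2 (Flat subspaces are cheap to remove).** *If $\mathcal K$ is $k$-flat, then*
$$4\gamma_k\,d(x,y)^2\le\|\Phi_{\mathcal K}(x)-\Phi_{\mathcal K}(y)\|^2\le2d(x,y)^2.$$

### 3.2 Choosing the subspace

For $n$ an odd multiple of $2^{4a+b}$ with $0\le b\le3$, the Radon–Hurwitz number is $\rho(n)=8a+2^b$. Put
$$s(n)=\rho(8n)-7=\begin{cases}\rho(n/2)+1,&n\text{ even},\\1,&n\text{ odd}.\end{cases}$$

**Proposition 3 (Flat subspaces).** *The space $\mathrm{Sym}_0$ contains:*

*(i) an $m$-flat subspace of dimension $s(m)$;*

*(ii) an $(m-j)$-flat subspace of dimension $s(n)$, if $n$ is even and $j=|m-n|\le m-2$;*

*(iii) an $(m-1)$-flat subspace of dimension $3$, if $m\equiv2\pmod4$.*

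Appendix A.2 proves both propositions by explicit construction.

### 3.3 Recovery from a compressed aggregate

For guarantee (1) we can remove far more. Let $\|\cdot\|_1$ be the nuclear norm. There are an absolute constant $C$ and linear maps $\mathcal A:\mathbb R^{m\times m}\to\mathbb R^N$, with $N\le Cm$, such that
$$7\|H\|_F\le\|H\|_1\qquad\text{for all }H\in\ker\mathcal A.\tag{3}$$
This follows from the bound $O(\sqrt{m/N})$ on the $N$th Gelfand number of the identity from the nuclear to the Frobenius norm (Carl & Defant, 1997; see Hinrichs et al., 2020, Equation 1).

The *compressed readout* uses $\Phi(x)=\mathcal A(Q(x))$. It chooses any positive semidefinite $S$ of unit trace with $\mathcal A(S)=\Phi(P)$, and returns any leading eigenvector of $S$. Such a matrix exists, since $\sum_i p_iQ(x_i)$ is one. This kind of decoding is standard in low-rank recovery (Kabanava et al., 2016) and compressive PCA (Gribonval et al., 2017). We show that its reconstruction error costs nothing in (1).

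## 4 THEORETICAL ANALYSIS

The projections of Section 3.1 are optimal among all admissible features in the following ranges.

**Theorem 1 (Exact thresholds).** *Let $m\ge3$ and $1\le r\le D$.*

*(i) **The first plateau.** If $r\le s(m)$, then $\tau(m,r)=\gamma_m$. If $r>s(m)$, then $\tau(m,r)\le\gamma_{m-1}<\gamma_m$.*

*(ii) **Lower plateaus.** Let $n$ be even and $j=|m-n|$, with $1\le j\le m-2$. Then*
$$\tfrac12j(j+1)<r\le s(n)\quad\Longrightarrow\quad\tau(m,r)=\gamma_{m-j}.$$

*(iii) **The first three features.** If $s(m)<r\le3$, then $\tau(m,r)=\gamma_{m-1}$.*

*Each stated value is attained. Whenever that value is $\gamma_k>0$, the least bi-Lipschitz distortion of a map from $(\mathbb{RP}^{m-1},d)$ to Euclidean $\mathbb R^{D-r}$ is exactly $(2\gamma_k)^{-1/2}$.*

Distortion means the product of the Lipschitz constants of the map and its inverse. Appendices A.3–A.5 give the proof. Part (i) says that the first lost feature has a definite price, the next $s(m)-1$ are free, and the one after that has a price again.

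The first drop also holds without the Lipschitz bound.

**Theorem 2 (Dependent orthogonal frames).** *Let $\Phi:\mathbb{RP}^{m-1}\to\mathbb R^N$ be continuous, with $N<D$. Then some $m$ mutually orthogonal points have affinely dependent images. If the image of $\Phi$ has diameter at most $\sqrt2$, every readout with these features has threshold at most $\gamma_m$.*

The dimension is sharp, because $Q$ sends every orthogonal frame to a regular simplex. The constant is sharp by Theorem 1. The statement is a projective relative of the topological Radon theorem (Bajmóczy & Bárány, 1979), and Appendix A.6 proves it.

**Theorem 3 (Features needed for concentration).** *No regularity of $\Phi$ is assumed.*

*(i) **The plane.** Let $m=3$ and $N\le4$. For every readout and every $\varepsilon>0$, some heatmap and target have $\bar d\le\frac13+\varepsilon$ and $\alpha\ge\pi/4$. Hence the least number of features achieving (1) is five.*

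*(ii) **General dimension.** The compressed readout has at most $Cm$ features and satisfies*
$$\bar d<\tfrac12\quad\Longrightarrow\quad\alpha<\pi/4\ \text{ and }\ \sin2\alpha\le2\bar d,\tag{4}$$
*which implies (1). Every readout satisfying (1) has at least $m-1$ features.*

Appendix A.7 gives the proof. Part (i) rules out every replacement for VSmax with at most four features, including those built on discontinuous charts.

## 5 LOW DIMENSIONS

Table 1 evaluates Theorem 1, using that $\tau(m,r)$ is non-increasing in $r$.

**Table 1:** The optimal threshold $\tau(m,r)$ with $D-r$ features.

| Space | $D$ | $r=0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|
| $\mathbb{RP}^2$ | 5 | 1/2 | 1/8 | 0 | 0 | 0 | 0 |
| $\mathbb{RP}^3$ | 9 | 1/2 | 1/4 | 1/4 | 1/4 | ≤ 1/8 | ≤ 1/8 |
| $\mathbb{RP}^4$ | 14 | 1/2 | 7/24 | 1/4 | 1/4 | ≤ 1/4 | ≤ 1/4 |
| $\mathbb{RP}^5$ | 20 | 1/2 | 1/3 | 1/3 | 7/24 | 1/4 | 1/4 |
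| $\mathbb{RP}^6$ | 27 | 1/2 | 17/48 | 1/3 | 1/3 | 1/3 | 1/3 |
| $\mathbb{RP}^7$ | 35 | 1/2 | 3/8 | 3/8 | 3/8 | 3/8 | 3/8 |

For undirected lines, the first row settles every feature count. It also shows that the least distortion of the chordal projective plane in $\mathbb R^4$ is exactly $2$. For $\mathbb{RP}^3=SO(3)$, one can take $\mathcal K$ to be spanned by one column of the rotation matrix. This recovers the 6D features of Zhou et al. (2019).

## 6 CONCLUSIONS

The two uses of the Veronese representation have different costs. The error bound on concentrated evidence takes a linear number of features. The full loss certificate, at the Veronese scale, takes $D$ features in every dimension. On the projective plane both counts equal five, so VSmax is minimal in the setting for which it was designed.

**Outlook.** We have not determined $\tau(m,r)$ for all pairs, and the first case left open is $m=4$, $r=4$. The optimal decoders in Theorem 1 come from an extension theorem, and the constant $C$ is not optimised. All bounds concern worst-case heatmaps and make no claim about trained networks.

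## REFERENCES

H. Adams, J. Bush, and F. Frick. The topology of projective codes and the distribution of zeros of odd maps. arXiv:2106.14677, 2021.

J. F. Adams. Vector fields on spheres. *Ann. of Math.*, 75, 1962.

J. F. Adams, P. D. Lax, and R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.*, 16, 1965.

E. G. Bajmóczy and I. Bárány. On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.*, 34, 1979.

I. Bárány. The densest $(n+2)$-set in $\mathbb R^n$. In *Intuitive Geometry*, 1994.

B. Carl and A. Defant. Asymptotic estimates for approximation quantities of tensor product identities. *J. Approx. Theory*, 88, 1997.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.

J. Dibble. Distortion from spheres into Euclidean spaces. arXiv:2504.02276, 2025.

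B. El-Zein et al. Soft-argmax for the projective plane via the Veronese embedding. arXiv:2609.00521, 2026.

D. Falikman, S. Friedland, and R. Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific J. Math.*, 207, 2002.

S. Friedland, J. W. Robbin, and J. H. Sylvester. On the crossing rule. *Comm. Pure Appl. Math.*, 37, 1984.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. arXiv:1706.07180, 2017.

A. Hinrichs, J. Prochno, and J. Vybíral. Gelfand numbers of embeddings of Schatten classes. arXiv:2011.06554, 2020.

M. Iwen, B. Schmidt, and A. Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512, 2021.

R. Jozsa, D. Robb, and W. K. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A*, 49, 1994.

M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Inf. Inference*, 5, 2016.

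K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

K. Schütte. Minimale Durchmesser endlicher Punktmengen mit vorgeschriebenem Mindestabstand. *Math. Ann.*, 150, 1963.

Y. Zhou, C. Barnes, J. Lu, J. Yang, and H. Li. On the continuity of rotation representations in neural networks. In *CVPR*, 2019.

## A MATHEMATICAL FOUNDATIONS AND PROOFS

Besides the Borsuk–Ulam theorem, we use five published results.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Hurwitz–Radon matrices.** There is a linear map $A:\mathbb R^{\rho(n)}\to\mathbb R^{n\times n}$ with $A(u)^\top A(u)=\|u\|^2I$. Imaginary octonion multiplication gives a linear map $J:\mathbb R^7\to\mathbb R^{8\times8}$ with $J(u)^\top=-J(u)$ and $J(u)^2=-\|u\|^2I$.
- **Adams (1962).** Let $\eta$ be the tautological line bundle on $\mathbb{RP}^{e-1}$ and $\xi=\eta-1\in KO(\mathbb{RP}^{e-1})$. Then $\xi^2=-2\xi$. For a positive integer $a$, we have $a\xi=0$ exactly when $e\le\rho(a)$.
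- **Parity principle.** Suppose a rank-$e$ vector bundle over a closed $e$-manifold has a smooth section with an odd number of zeros, all transverse. Then its top Stiefel–Whitney class is nonzero, so every continuous section has a zero.
- **Falikman et al. (2002).** For $1\le j<m$, the complex projective variety of symmetric $m\times m$ matrices of rank at most $m-j$ has odd degree if $m\equiv\pm j\pmod{2^v}$ for some $2^v\ge2j$.

### A.1 Separation and decoding

The first lemma is a planar form of the $\sin2\Theta$ bound of Davis & Kahan (1970).

**Lemma 1.** *Let $\hat x=\cos\alpha\,x^\star+\sin\alpha\,v$ be a leading eigenvector of $S\in\mathrm{Sym}$, where $x^\star,v$ are orthonormal and $0\le\alpha\le\pi/2$. For $B\in\mathrm{Sym}$ put*
$$w(B)=\big(x^{\star\top}Bx^\star-v^\top Bv,\ \ 2x^{\star\top}Bv\big)\in\mathbb R^2.$$
*Then $\|w(B)\|\le\sqrt2\|B\|_F$. If $\beta=\|w(S-Q(x^\star))\|<1$, then $\alpha<\pi/4$ and $\sin2\alpha\le\beta$.*

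*Proof.* In an orthonormal basis starting with $x^\star,v$, we have $\|w(B)\|^2\le2B_{11}^2+2B_{22}^2+4B_{12}^2\le2\|B\|_F^2$.

The compression of $S$ to $\operatorname{span}(x^\star,v)$ has leading eigenvector $\hat x$, so it equals $cI+gQ(\hat x)$ with $g\ge0$. Thus $w(S)$ lies on the ray through $(\cos2\alpha,\sin2\alpha)$. The distance from $w(Q(x^\star))=(1,0)$ to this ray is $\sin2\alpha$ if $\alpha<\pi/4$, and $1$ otherwise. □

*Proof of Proposition 1.* (i) For $x\perp y$, the heatmap $\frac12(\delta_x+\delta_y)$ has loss $\frac14\|\Phi(x)-\Phi(y)\|^2$ against either target. Its prediction cannot make an angle below $\pi/4$ with both.

(ii) The map $\Phi(x)\mapsto Q(x)$ is well defined and $(2\gamma)^{-1/2}$-Lipschitz. Extend it to $T:\mathbb R^N\to\mathrm{Sym}$ by Kirszbraun's theorem, and let $\Delta(z)$ be a leading eigenvector of $T(z)$. For $S=T(\Phi(P))$ we have $\|S-Q(x^\star)\|_F^2\le\mathcal L/(2\gamma)$. Lemma 1 applies with $\beta^2\le\mathcal L/\gamma$. For VSmax, take $\gamma=1/2$ and $T$ the identity. □

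### A.2 The constructions

*Proof of Proposition 2.* Write $Q(x)-Q(y)=d\,(Q(a)-Q(b))$ with $a,b$ orthonormal and $d=d(x,y)$. For $H\in\mathcal K$ of unit Frobenius norm,
$$\langle H,Q(x)-Q(y)\rangle^2\le d^2(\operatorname{spr}H)^2\le(2-4\gamma_k)d^2.$$
The projection therefore removes at most $(2-4\gamma_k)d^2$ from the squared norm $2d^2$. □

*Proof of Proposition 3.* For even $n$, take Hurwitz–Radon matrices $A$ of size $n/2$. For $u=(u_0,u')\in\mathbb R^{s(n)}$ set
$$C_n(u)=\begin{pmatrix}u_0I&A(u')\\A(u')^\top&-u_0I\end{pmatrix}.$$
This matrix is symmetric and traceless, with square $\|u\|^2I$. Each eigenvalue $\pm\|u\|$ has multiplicity $n/2$.

(ii) If $m=n+j$, pad $C_n(u)$ with zeros. If $m=n-j$, take its leading $m\times m$ block. In both cases the spectrum lies in $[-\|u\|,\|u\|]$, and each endpoint has multiplicity at least $(m-j)/2\ge1$. In the second case this follows from interlacing.

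Subtract the multiple $cI$ that makes the trace zero, and call the result $H(u)$. Then $\operatorname{spr}H(u)=2\|u\|$ and
$$\|H(u)\|_F^2\ge\tfrac{m-j}2\big((\|u\|-c)^2+(\|u\|+c)^2\big)\ge(m-j)\|u\|^2.$$
The linear map $H$ is thus injective. Its image is $(m-j)$-flat, since $m-j$ is even and $2-4\gamma_{m-j}=4/(m-j)$.

(i) For even $m$, use (ii) with $j=0$. For odd $m$, put $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. Let $H$ have $p$ eigenvalues $1/p$ and $q$ eigenvalues $-1/q$. Then $(\operatorname{spr}H)^2/\|H\|_F^2=1/p+1/q=2-4\gamma_m$.

(iii) On symmetric $2\times2$ matrices $B$, with eigenvalues $b_1,b_2$, consider the quadratic form
$$|B|^2=\frac{m-1}{m-2}\Big(\|B\|_F^2-\frac{(\operatorname{tr}B)^2}m\Big).$$
For fixed $b_1$, its minimum is $b_1^2$, attained at $b_2=b_1/(m-1)$. The same holds with the indices exchanged. So $|\cdot|$ is a Euclidean norm dominating the operator norm.

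Since $s(m-2)\ge3$, we can choose a linear map $B\mapsto u(B)\in\mathbb R^{s(m-2)}$ with $\|u(B)\|=|B|$. Let $H(B)$ be the traceless part of $C_{m-2}(u(B))\oplus B$. Its spread is $2|B|$, and
$$\|H(B)\|_F^2=\Big(m-2+\frac{m-2}{m-1}\Big)|B|^2=\frac{m(m-2)}{m-1}|B|^2.$$
The required ratio is $4(m-1)/(m(m-2))=2-4\gamma_{m-1}$. □

### A.3 From features to odd maps on matrices

We lift matrices to distributions by the Scrooge ensemble of Jozsa et al. (1994). The variance step adapts Bárány's (1994) proof of Schütte's theorem, with rank in place of the number of points.

**Lemma 2.** *For every admissible $\Phi$ with $N$ features, there is a continuous odd map $F:\mathrm{Sym}\to\mathbb R^N$ with the following property. If $F$ vanishes at a nonzero traceless matrix of rank at most $k$, then $\operatorname{sep}\Phi\le4\gamma_k$.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^m$. For positive semidefinite $B$, define a measure on $\mathbb{RP}^{m-1}$ by
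$$\int f\,d\mu_B=\mathbb E\Big[\|B^{1/2}g\|^2f\big([B^{1/2}g]\big)\Big],$$
where the integrand is zero if $B^{1/2}g=0$. This measure has mass $\operatorname{tr}B$ and second moment $\int Q\,d\mu_B=B$. It is supported on the range of $B$. By dominated convergence, $\int\Phi\,d\mu_B$ is continuous in $B$.

Write $H=H_+-H_-$ for the positive and negative parts, and set
$$F(H)=\int\Phi\,d\mu_{H_+}-\int\Phi\,d\mu_{H_-}.$$
This map is continuous, odd and positively homogeneous.

Suppose $F(H)=0$ with $H\ne0$ traceless. Rescale so that $\operatorname{tr}H_\pm=1$. Let $p,q\ge1$ be the ranks of $H_+,H_-$, so $p+q\le k$. Draw $X,X'\sim\mu_{H_+}$ and $Y,Y'\sim\mu_{H_-}$ independently. The vectors $\Phi(X)$ and $\Phi(Y)$ have the same mean. Hence
$$\mathbb E\|\Phi(X)-\Phi(Y)\|^2=\tfrac12\mathbb E\|\Phi(X)-\Phi(X')\|^2+\tfrac12\mathbb E\|\Phi(Y)-\Phi(Y')\|^2.\tag{5}$$
By admissibility, the first term on the right is at most
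$$\mathbb E\,d(X,X')^2=1-\operatorname{tr}(H_+^2)\le1-1/p.$$
Likewise the second is at most $1-1/q$. Since $X\perp Y$ almost surely, $\operatorname{sep}\Phi\le2-1/p-1/q\le4\gamma_k$. □

### A.4 Zeros of low rank

**Lemma 3.** *Let $F:\mathrm{Sym}\to\mathbb R^{N}$ be continuous and odd, where $N=D-r$ and $r\ge1$. Then $F$ vanishes at a nonzero traceless matrix. This matrix can be chosen:*

*(a) singular, if $r>s(m)$;*

*(b) of rank at most $m-j$, if $n,j,r$ satisfy the hypotheses of Theorem 1(ii).*

For linear $F$, part (a) follows from Adams et al. (1965), whose passage to size $8m$ we borrow. The linear case of (b) follows from Falikman et al. (2002). Friedland et al. (1984) treat odd families of matrices parametrised by a sphere. Our zero set comes with no such parametrisation, so we use a Lusternik–Schnirelmann product argument.

*Proof.* The first claim is the Borsuk–Ulam theorem on the unit sphere of $\mathrm{Sym}_0$, which has dimension $D-1\ge N$.

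(a) Suppose every nonzero traceless zero of $F$ is invertible. Choose $h\ge1$ and $\ell\ge0$ with $N+\ell=8h$. The space $W=\mathrm{Sym}_0\oplus\mathbb R^7\oplus\mathbb R^\ell$ has dimension $8h+r+7$. Define odd maps on $W$ by
$$G(H,u,z)=(F(H),z)\in\mathbb R^{8h},\qquad B(H,u,z)=H\otimes I_8+I_m\otimes J(u).$$
Since $B^\top B=(H^2+\|u\|^2I)\otimes I_8$, the matrix $B$ is invertible whenever $u\ne0$ or $H$ is invertible.

On the unit sphere of $W$, the conditions "$G\ne0$" and "$B$ is invertible" are open and antipodally invariant. They define open sets $U_1,U_2$ of the projective space $\mathbb P(W)$. These sets cover it. Indeed, if $G=0$ and $u=0$, then $H$ is a nonzero traceless zero of $F$, and so is invertible.

An odd map into $GL_a(\mathbb R)$ induces an isomorphism between $a\eta$ and the trivial rank-$a$ bundle on the antipodal quotient. Thus $8m\,\xi$ vanishes on $U_2$. Since $\rho(2^{4h-1})=8h$, composing $G$ with Hurwitz–Radon matrices shows that $2^{4h-1}\xi$ vanishes on $U_1$.

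Shrink $U_1,U_2$ to a closed cover. The two classes lift to the $KO$-groups relative to its two members. Their product therefore comes from $KO(\mathbb P(W),\mathbb P(W))=0$. Hence
$$0=2^{4h-1}\cdot8m\,\xi^2=-16^h\cdot8m\,\xi.$$
Adams' theorem gives
$$8h+r+7\le\rho(16^h\cdot8m)=8h+\rho(8m),$$
that is, $r\le s(m)$.

(b) Let $2^v$ be the largest power of two dividing $n$. Then $j+1\le r\le s(n)\le2^{v-1}+1$. So $2^v\ge2j$ and $m\equiv\pm j\pmod{2^v}$. The complex projective variety $V$ of symmetric matrices of rank at most $m-j$ therefore has odd degree.

Let $Y$ consist of the pairs $(K,[H])$, where $K\subset\mathbb R^m$ is a $j$-plane and $H\in\mathrm{Sym}\setminus\{0\}$ satisfies $HK=0$. It is a projective bundle over a Grassmannian. Hence it is a closed manifold, of dimension
$$e=j(m-j)+\tbinom{m-j+1}2-1=D-\tbinom{j+1}2\ge N+1.$$
This is also the complex dimension of $V$. Every continuous odd map $\mathrm{Sym}\to\mathbb R^e$, restricted to the unit sphere, defines a section of the pullback of $e\eta$ to $Y$.

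Take a generic real linear map. Its complexified kernel meets $V$ transversely in $\deg V$ points, all of rank exactly $m-j$. Non-real points occur in conjugate pairs, so an odd number are real. Over the real matrices of rank exactly $m-j$, the projection from $Y$ is a diffeomorphism. The corresponding section thus has an odd number of zeros, all transverse.

By the parity principle, the section defined by $H\mapsto(F(H),\operatorname{tr}H,0,\dots,0)$ has a zero as well. □

### A.5 Proof of Theorem 1

Combine Lemmas 2 and 3 with Proposition 1(i). This gives $\tau(m,r)\le\gamma_m$ for $r\ge1$, and $\tau(m,r)\le\gamma_{m-1}$ for $r>s(m)$. Under the hypotheses of (ii), it gives $\tau(m,r)\le\gamma_{m-j}$.

Conversely, subspaces of a $k$-flat space are $k$-flat. By Propositions 2 and 1(ii), an $r$-dimensional one yields an admissible readout with threshold at least $\gamma_k$. The case $\gamma_k=0$ is trivial. Proposition 3(i) and (ii) now give the equalities in parts (i) and (ii).

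In part (iii), either $m$ is odd and $r\in\{2,3\}$, or $m\equiv2\pmod4$ and $r=3$. In the first case, apply part (ii) with $n\in\{m-1,m+1\}$ divisible by four. In the second, apply Proposition 3(iii).

For the distortion, rescale any bi-Lipschitz map to have Lipschitz constant $\sqrt2$. Lemmas 2 and 3 give an orthogonal pair whose images are at distance at most $2\sqrt{\gamma_k}$. The distortion is therefore at least $(2\gamma_k)^{-1/2}$, and Proposition 2 attains this value. □

### A.6 Proof of Theorem 2

Pad $\Phi$ with zeros so that $N=D-1$. Let $\mathcal F$ be the manifold of ordered $m$-tuples $(x_1,\dots,x_m)$ of mutually orthogonal projective points. Let $\Lambda$ be the unit sphere of $\{\lambda\in\mathbb R^m:\sum_i\lambda_i=0\}$.

The group $S_m\times\{\pm1\}$ acts freely on $\mathcal F\times\Lambda$, by permuting both tuples and by negating $\lambda$. The quotient is a closed manifold of dimension $\binom m2+m-2=D-1$. The map
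$$(x,\lambda)\mapsto\sum_i\lambda_i\Phi(x_i)$$
is permutation-invariant and odd in $\lambda$. It defines a section of a rank-$(D-1)$ bundle over the quotient, and the bundle does not depend on $\Phi$.

As a test, use $\Phi_{\mathcal K}$, where $\mathcal K$ is spanned by a unit matrix $H_0\in\mathrm{Sym}_0$ with distinct eigenvalues. Its section vanishes exactly when $\sum_i\lambda_iQ(x_i)=\pm H_0$. By the spectral theorem, this is a single orbit. The zero is transverse for two reasons. The map $(x,\lambda)\mapsto\sum_i\lambda_iQ(x_i)$ is a local diffeomorphism onto the unit sphere of $\mathrm{Sym}_0$ wherever the $\lambda_i$ are distinct. Projection along $H_0$ is a local diffeomorphism on that sphere at $\pm H_0$.

The parity principle now gives a zero for $\Phi$, which is the required affine dependence.

Normalise the positive and negative parts of this $\lambda$ to distributions with $p$ and $q$ atoms, where $p+q\le m$. They have orthogonal supports and equal feature means, so (5) applies. Under the diameter bound, its first term on the right is at most $\Pr(X\ne X')\le1-1/p$. The second is at most $1-1/q$. Hence $\operatorname{sep}\Phi\le4\gamma_m$, and Proposition 1(i) finishes the proof. □

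### A.7 Proof of Theorem 3

**Lower bounds.** Cover $\mathbb{RP}^{m-1}$ by finitely many open $\varepsilon$-balls with centres $y_i$, and take a subordinate continuous partition of unity $(\psi_i)$. The heatmap $P_x=\sum_i\psi_i(x)\delta_{y_i}$ has dispersion at most $\varepsilon$ about $x$. The map $\Psi(x)=\Phi(P_x)$ is continuous for every $\Phi$.

Let $m=3$ and $N\le4$. By Theorem 2, some orthogonal triple has collinear images under $\Psi$. Label it $a,b,c$ so that
$$\Psi(b)=\lambda\Psi(a)+(1-\lambda)\Psi(c),\qquad\tfrac12\le\lambda\le1.$$
Put $t=(1-\lambda)/(2-\lambda)\le1/3$. The heatmaps
$$(1-t)P_b+tP_a\qquad\text{and}\qquad(1-t)P_a+tP_c$$
have the same aggregate. Their dispersions about $b$ and $a$, respectively, are at most $\frac13+\varepsilon$. Their common prediction makes an angle of at least $\pi/4$ with one of these orthogonal targets. For small $\varepsilon$ this contradicts (1), whose bound at $\bar d=1/3$ is $1/2<1/\sqrt2$. VSmax achieves (1) with five features, so part (i) follows.

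For general $m$, fix a unit vector $a$. If $N\le m-2$, apply the Borsuk–Ulam theorem to $v\mapsto\Psi((a+v)/\sqrt2)$ on the unit sphere of $a^\perp$. It gives orthogonal points $(a\pm v)/\sqrt2$ with the same value of $\Psi$. This contradicts (1) for small $\varepsilon$.

**The compressed readout.** Let $M=\sum_ip_iQ(x_i)$, let $S$ be the matrix chosen by the decoder, and put $H=S-M$. Then $\operatorname{tr}H=0$ and $\mathcal A(H)=0$. Take $v$ and $w$ as in Lemma 1. Let $\Pi$ project onto $\operatorname{span}(x^\star,v)$, and put $R=I-\Pi$ and $\theta=\operatorname{tr}(RM)$.

We first bound $H$ by the usual null-space argument. Since $S$ and $M$ are positive semidefinite,
$$\|RHR\|_1\le\operatorname{tr}(RS)+\operatorname{tr}(RM)=2\theta-\operatorname{tr}(\Pi H)\le2\theta+\sqrt2\|H\|_F.$$
The matrix $H-RHR$ has rank at most four and Frobenius norm at most $\|H\|_F$. Its nuclear norm is therefore at most $2\|H\|_F$. By (3), $7\|H\|_F\le2\theta+(2+\sqrt2)\|H\|_F$. Consequently
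$$\|w(H)\|\le\sqrt2\|H\|_F\le\frac{2\sqrt2}{5-\sqrt2}\,\theta\le\theta.\tag{6}$$

We next show that the uncompressed estimate has $\theta$ to spare. For each cell put $d_i=d(x_i,x^\star)$, $a_i=x_i^\top x^\star$, $b_i=x_i^\top v$ and $\theta_i=\|Rx_i\|^2$. Then $a_i^2+b_i^2+\theta_i=1$ and $d_i^2=b_i^2+\theta_i$. Since $d_i\le1$,
$$\|w(Q(x_i)-Q(x^\star))\|^2=(2b_i^2+\theta_i)^2+4a_i^2b_i^2=4d_i^2-4\theta_i+\theta_i^2\le(2d_i-\theta_i)^2.$$
Also $\theta_i\le d_i$ and $\sum_ip_i\theta_i=\theta$. Taking square roots and averaging gives
$$\|w(M-Q(x^\star))\|\le2\bar d-\theta.\tag{7}$$

Adding (6) and (7) yields $\|w(S-Q(x^\star))\|\le2\bar d$, and Lemma 1 proves (4).

Finally, (4) gives $\cos\alpha>1/\sqrt2$ and $\sin\alpha\le\bar d/\cos\alpha\le\sqrt2\,\bar d$. Thus $\cos^2\alpha\ge1-2\bar d^{\,2}\ge(1-\bar d)^2$ for $\bar d<1/2$. Hence $\sin\alpha\le\bar d/(1-\bar d)$, which is (1). □
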